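# Reconstructing a Highly Transmissible Outbreak: A Tight Approximation Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

When only $k$ of the infections in an outbreak are reported, the others can be estimated by finding the most likely cascade that contains them (the CascadeMLE problem). Mishra et al. (2023) approximate its root-independent negative log-likelihood within a factor $4\ln k$, provided that no transmission probability exceeds $1/2$. We determine how far this condition can be relaxed. If the probabilities are at most a fixed $p\in(1/2,1)$, the best polynomial-time ratio for this objective is
$$(1+o(1))\,\frac{\ln(1-p)}{\ln p}\,\ln k,$$
unless P = NP. The lower bound uses the recent Unique Games Theorem, and multiplies its gap by that of Set Cover. In particular, the ratio $4\ln k$ is unattainable for $p>0.7245$. For unrestricted probabilities on $n$ nodes, the same reduction excludes every $O(\log n)$ ratio, while $O(\log n\log k)$ is achievable.

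## Introduction

Surveillance usually detects only part of an outbreak, and the remaining infections have to be inferred from the contact network. Mishra et al. (2023) formulate this task for the independent cascade (IC) model as CascadeMLE. The goal is a connected subgraph that contains the $k$ reported cases and has the least negative log-likelihood, counting both successful and failed transmissions. They replace the likelihood by a root-independent version, called Cost, and obtain a $4\ln k$ approximation through the node-weighted Steiner tree problem.

Their analysis requires every transmission probability to be at most $1/2$. This excludes any network with even one contact that is more likely to transmit than not, such as a prolonged exposure to a highly contagious disease. The condition serves to make the optimal cascade a tree, so one might hope that a better algorithm could drop it and keep the guarantee. We show that this is not possible. The price of a larger probability $p$ is exactly the factor
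$$\rho(p)=\frac{\ln(1-p)}{\ln p}.$$
This equals $1$ at $p=1/2$, is about $4.8$ at $p=0.75$ and $21.9$ at $p=0.9$, and increases to infinity as $p\to1$.

**Our Contributions.** All results concern the objective Cost, with $k\ge2$. The NP-hardness results use the Unique Games Theorem (OpenAI 2026).

- For every fixed $p\in(1/2,1)$ and $\xi>0$, it is NP-hard to approximate CascadeMLE within $(1-\xi)\rho(p)\ln k$ (Theorem 1). This is our main result. It holds on bipartite networks with probability $p$ on every edge, where Cost equals the exact, root-dependent objective.
- The leading constant is optimal. If all probabilities are at most $p$, for $p>1/2$, there is a $\rho(p)(\ln k+28)$ approximation (Theorem 2). Thus, for large $k$, the ratio $4\ln k$ extends to every $p$ below the root $0.72449\ldots$ of $p^4=1-p$, and is NP-hard to achieve above it.
- Without a bound on the probabilities, there is no $O(\log n)$ approximation unless P = NP (Theorem 3). A method of Duan (2026) can be adapted to give $O(\log n\log k)$ (Theorem 4). A ratio $O(\log^{2-\gamma}n)$ would solve Unique Games in a range where we know of no polynomial-time algorithm (Theorem 5).

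## Related Work

The closest work is that of Mishra et al. (2023), whose lower bound is NP-hardness of exact optimization. They point out that optimal cascades can have cycles when probabilities exceed $1/2$, and give no guarantee in that case. Mishra, Adiga, and Vullikanti (2026) extend the problem to pooled tests, again with algorithms for probabilities at most $1/2$. Their $\log^{2-\epsilon}k$ hardness comes from Group Steiner Tree and relies on the pools, so it does not apply to individually reported cases. Earlier methods, such as that of Rozenshtein et al. (2016), do not charge for failed transmissions.

Klein and Ravi (1995) approximate node-weighted Steiner tree within $2\ln k$, and Guha and Khuller (1999) within $(1.35+\epsilon)\ln k$. These ratios do not suffice to match our lower bound, so we prove the auxiliary bound that we need (Lemma 3). It uses the relative greedy method of Zelikovsky (1996), and attaches nodes to nearby terminals in the spirit of Robins and Zelikovsky (2005).

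Above $1/2$, CascadeMLE resembles the connectivity-preserving minimum edge cut problem of Duan and Xu (2014). For two protected terminals, Duan (2026) obtains an $O(\log n)$ approximation by splitting the clusters of a cut tree (Räcke 2008) into connected pieces, and also discusses more terminals. Theorem 4 follows that idea.

Our reduction uses two standard tools: the label-extended graph of a unique game, familiar from hardness proofs for cut problems, and correlated sampling through a random order (Broder 1997; Kleinberg and Tardos 2002).

## Preliminaries

**Spread model.** The contact network $G=(V,E)$ is a simple undirected graph on $n$ nodes, with a rational probability $p_e\in(0,1)$ on each edge. An outbreak begins at one node. A newly infected node makes one attempt along each edge $e$ to a susceptible neighbor, which succeeds independently with probability $p_e$.

**Cost of a cascade.** A *cascade* is a connected subgraph $T$ of $G$, possibly with cycles. An edge *touches* $T$ if it has an endpoint in $V(T)$. Put $c_e=-\ln p_e$ and $d_e=-\ln(1-p_e)$. Following Equation (4) of Mishra et al. (2023), define
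$$\mathrm{Cost}(T)=\sum_{e\in E(T)}c_e+\sum_{\substack{e\notin E(T)\\ e\text{ touches }T}}d_e .$$
If each edge is retained independently with probability $p_e$, then $T$ is a component of the retained graph with probability $\exp(-\mathrm{Cost}(T))$.

**The CascadeMLE problem.** The input includes a set $S_1$ of $k\ge2$ infected nodes and a set $S_0$ of uninfected nodes. A cascade is *consistent* if it contains $S_1$ and avoids $S_0$. We assume that one exists, and write OPT for the least Cost of a consistent cascade.

For a given $p>1/2$ we write $c=-\ln p$, $d=-\ln(1-p)$ and $\rho=d/c>1$. We describe algorithms with exact logarithms. Polynomially many bits suffice, since our constants have slack.

**Remark.** The root-dependent objective $\overline{\mathrm{Cost}}$ of Mishra et al. omits $d_e$ when the endpoints of $e$ are equally far from the root in $T$. In a bipartite network, these two distances have different parities. Hence $\overline{\mathrm{Cost}}=\mathrm{Cost}$ there, for every cascade and every root.

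**Hardness results used.** A *unique game* $\Gamma$ has variables $Q$, an alphabet $\Sigma$, and a nonempty list $J$ of constraints $(u,v,\pi)$, where $u\ne v$ are variables and $\pi$ is a permutation of $\Sigma$. A labeling $\sigma:Q\to\Sigma$ satisfies the constraint if $\sigma(v)=\pi(\sigma(u))$. The value $\mathrm{val}(\Gamma)$ is the largest fraction of constraints satisfied by one labeling. The *size* of $\Gamma$ is $q=|Q||\Sigma||J|$.

**Fact 1** (Unique Games Theorem; OpenAI 2026, Theorem 1.1). *For all fixed $\epsilon,s\in(0,1/2)$, a polynomial-time reduction maps a 3SAT formula to a unique game whose value is at least $1-\epsilon$ if the formula is satisfiable, and at most $s$ otherwise.*

This was conjectured by Khot (2002). Since its proof is a recent preprint, we note after Theorem 1 what follows without it.

**Fact 2** (Dinur and Steurer 2014, with the reduction of Feige 1998 and Moshkovitz 2015). *For every fixed $\eta\in(0,1)$, a polynomial-time reduction maps a 3SAT formula $\varphi$ to an integer $\tau\ge1$ and a family $\mathcal F$ covering a universe $\Omega$ of $N\ge|\varphi|$ elements. If $\varphi$ is satisfiable, some cover has at most $\tau$ sets. Otherwise, every cover has at least $(1-\eta)\tau\ln N$ sets.*

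By first repeating clauses of $\varphi$, we can make $N$ exceed any prescribed polynomial in the original length. The padded formula has length at most $N$, so $|\mathcal F|\le N^b$, where $b$ depends only on $\eta$.

## Difference between CascadeMLE and Node-Weighted Steiner Tree

In a node-weighted Steiner tree, a node costs the same whichever other nodes are chosen. When $p>1/2$, two nodes of a cascade can be much cheaper together than apart. Throughout this section, every edge has the same probability $p>1/2$.

**Observation 1.** *Let $y$ be a node of degree two and $T$ a cascade. The two edges at $y$ contribute at least $2c$ to $\mathrm{Cost}(T)$ if both neighbors of $y$ are in $T$, and at least $d$ if exactly one is.*

*Proof.* In the first case both edges touch $T$, and each costs at least $\min(c,d)=c$. In the second case, whether or not $y\in V(T)$, one of the two edges has exactly one endpoint in $T$, and costs $d$. □

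So a chosen neighbor of $y$ can pay $c$ when its partner is also chosen, and pays $\rho c$ otherwise. We build a network in which every variable of a unique game must buy its own set cover. The lower price is available only when the purchases also satisfy the constraints of the game.

**The network.** Given a game $\Gamma$ and a set system $(\Omega,\mathcal F)$ with $|\Omega|=N$, create the following nodes.

1. A *source* $r$.
2. A *hub* $h(F,u,a)$, adjacent to $r$, for each $F\in\mathcal F$, $u\in Q$ and $a\in\Sigma$.
3. A *case* $o(x,u)$ for each $x\in\Omega$ and $u\in Q$. It is adjacent to $h(F,u,a)$ for all $F\ni x$ and all $a\in\Sigma$.
4. For each $F\in\mathcal F$, each constraint $j=(u,v,\pi)$ and each $a\in\Sigma$, a group of $B$ *relays*. Each has exactly two neighbors, $h(F,u,a)$ and $h(F,v,\pi(a))$. We say that these relays belong to $(F,j)$.

Here $B=Nm_0$, where $m_0$ is the number of edges created in items 2 and 3. Let $S_1$ consist of $r$ and all the cases, and let $S_0=\emptyset$. Then $k=N|Q|+1$. The network is simple and has polynomial size. It is bipartite, with the hubs forming one side. Put $Z=2cB|J|$.

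**Lemma 1.** *If some cover has at most $\tau$ sets and $\mathrm{val}(\Gamma)\ge1-\epsilon$, then*
$$\mathrm{OPT}\le Z\tau\big(1+(\rho-1)\epsilon+\rho/N\big).$$

*Proof.* Fix such a cover $\mathcal C$ and an optimal labeling $\sigma$. Choose the hubs $h(F,u,\sigma(u))$ for $F\in\mathcal C$ and $u\in Q$. Let $T$ be the subgraph induced by $S_1$, the chosen hubs, and the relays with two chosen neighbors. Every case has a chosen neighbor, so $T$ is connected.

Relays belonging to $(F,j)$ cost nothing if $F\notin\mathcal C$. Suppose that $F\in\mathcal C$. If $\sigma$ satisfies $j$, then $B$ of these relays have two chosen neighbors and the others have none, for a cost of $2cB$. If $\sigma$ violates $j$, then $2B$ of them have one chosen neighbor and the others have none, for a cost of $2dB$. The relay edges therefore cost at most $Z\tau(1+(\rho-1)\epsilon)$ in total. The remaining edges cost at most $dm_0=\rho cB/N\le Z\tau\rho/N$. □

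In the other direction, a cascade may use different covers for different variables, different labels for different sets, and several labels at once. The next lemma shows that none of this helps.

**Lemma 2.** *If every cover has at least $L$ sets and $\mathrm{val}(\Gamma)\le s$, then*
$$\mathrm{OPT}\ge ZL\rho\,(1-2\rho s).$$

*Proof.* Let $T$ be a consistent cascade, and define
$$A_{F,u}=\{a: h(F,u,a)\in V(T)\},\qquad \mathcal C_u=\{F:A_{F,u}\ne\emptyset\}.$$
Each case $o(x,u)$ has a neighbor in $T$. Hence $\mathcal C_u$ covers $\Omega$, and $|\mathcal C_u|\ge L$.

Fix a constraint $j=(u,v,\pi)$. For a set $F$, write $A=\pi(A_{F,u})$ and $A'=A_{F,v}$. By Observation 1, the relays belonging to $(F,j)$ cost at least
$$cB\big(2|A\cap A'|+\rho|A\triangle A'|\big).\tag{1}$$
Call $F$ *cheap for $j$* if $A$ and $A'$ are both nonempty and (1) is less than $2\rho cB$. If $F$ is not cheap, then (1) is at least $\rho cB$ times the number of the two families $\mathcal C_u,\mathcal C_v$ that contain $F$.

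Let $z_j$ be the number of cheap sets, and let $n_j=|\mathcal C_u|+|\mathcal C_v|$. Then $n_j\ge2L$ and $n_j\ge2z_j$. Distinct relays have disjoint sets of edges, so
$$\mathrm{Cost}(T)\ge\rho cB\sum_{j\in J}(n_j-2z_j)\ge2L\rho cB\sum_{j\in J}\Big(1-\frac{2z_j}{n_j}\Big).\tag{2}$$

It remains to show that cheap sets are rare. Suppose that $F$ is cheap for $j$. Then $|A\triangle A'|\le1$, so one of $A,A'$ contains the other, and $i=|A\cap A'|\ge1$. If $A=A'$, then $i<\rho$. Otherwise $2i<\rho$, and the larger set has size $i+1\le2i<\rho$. In both cases, independent uniform elements of $A$ and $A'$ coincide with probability
$$\frac{|A\cap A'|}{|A||A'|}=\frac1{\max(|A|,|A'|)}>\frac1\rho.$$

Now order $\mathcal F$ uniformly at random, using the same order for all variables. Each variable $u$ takes the first set $F$ of $\mathcal C_u$, and then independently takes a uniform label from $A_{F,u}$.

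For a constraint $j=(u,v,\pi)$, the first set of $\mathcal C_u\cup\mathcal C_v$ is cheap with probability $z_j/|\mathcal C_u\cup\mathcal C_v|\ge z_j/n_j$. When this happens, both variables take that set, and their labels satisfy $j$ with probability at least $1/\rho$. No labeling satisfies more than $s|J|$ constraints, so
$$\sum_{j\in J}\frac{z_j}{n_j}\le\rho s|J|.$$
Substituting this into (2) proves the lemma. □

Suppose that the game and the set system are either both positive instances, as in Lemma 1, or both negative instances, as in Lemma 2 with $L=(1-\eta)\tau\ln N$. The bounds on OPT in the two situations are efficiently computable, and their ratio is
$$\frac{(1-\eta)(1-2\rho s)}{1+(\rho-1)\epsilon+\rho/N}\;\rho\ln N.\tag{3}$$
Any smaller approximation ratio distinguishes the two situations.

**Theorem 1.** *For every fixed rational $p\in(1/2,1)$ and $\xi\in(0,1)$, it is NP-hard to approximate CascadeMLE within $(1-\xi)\rho(p)\ln k$. This holds for both $\mathrm{Cost}$ and $\overline{\mathrm{Cost}}$, on bipartite networks with $p_e=p$ for all $e$ and $S_0=\emptyset$.*

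*Proof.* Put $\eta=\xi/7$, and fix positive $\epsilon,s\le\eta/\rho$. Given a formula, obtain $\Gamma$ from Fact 1. Then apply Fact 2 to the same formula, padded so that
$$N\ge\max\{(2|Q|)^{1/\eta},\ \rho/\eta\}.$$
Both instances are positive if the formula is satisfiable, and both are negative otherwise. Since $k\le2N|Q|\le N^{1+\eta}$, the ratio (3) is at least
$$\frac{(1-\eta)(1-2\eta)}{(1+2\eta)(1+\eta)}\,\rho\ln k\ \ge\ (1-6\eta)\rho\ln k\ >\ (1-\xi)\rho\ln k.$$
The two objectives agree because the network is bipartite. □

**Remark.** The 2-to-2 Games Theorem, completed by Khot, Minzer, and Safra (2023), gives the conclusion of Fact 1 for every fixed $\epsilon>1/2$ and $s>0$. Using it in (3) gives hardness within $(1-\xi)\frac{2\rho}{\rho+1}\ln k$. So, even without Fact 1, the leading constant exceeds that of Set Cover for every $p>1/2$.

## A Matching Algorithm

We use the node weights of Mishra et al. (2023), which charge $d_e$ at each chosen endpoint of $e$. An edge inside the cascade may then be overcharged by a factor $2\rho$. To lose only $\rho$, we need a Steiner tree guarantee that depends on the degrees in the tree being compared against.

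Let $H$ be a connected graph with node weights $w\ge0$ and terminals $S$, where $|S|\ge2$. A *Steiner tree* is a subtree that contains $S$ and has all its leaves in $S$. We set the terminal weights to zero, since every solution pays them.

Let $\mathrm{dist}(v,x)$ be the least weight of the interior of a path from $v$ to $x$. Let $a(v)$ be a terminal nearest to $v$, with $a(v)=v$ for $v\in S$. The *price* of $v$ is
$$\hat w(v)=w(v)+\mathrm{dist}(v,a(v)).$$
For every $x\in S$, node $v$ *offers* a link $\{a(v),x\}$ of length $\mathrm{dist}(v,x)$. For $X\supseteq S$, let $\Phi(X)$ be the length of a minimum spanning tree on $S$ that uses links offered by nodes of $X$.

> **Algorithm 1: GreedySteiner**
>
> **Input:** $H$, $w$ and $S$. **Output:** A Steiner tree $\hat T$.
>
> 1. Set $X=\{v:\hat w(v)=0\}$.
> 2. While some $v\notin X$ has ratio $(\Phi(X)-\Phi(X\cup\{v\}))/\hat w(v)$ greater than $2$, add a node of largest ratio to $X$.
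> 3. Take a shortest path from each $v\in X$ to $a(v)$, and the paths defining the links that attain $\Phi(X)$.
> 4. Return a Steiner tree contained in the union of these paths.

The union in the last step is connected, and has weight at most $\hat w(X)+\Phi(X)$.

**Lemma 3.** *Algorithm 1 runs in polynomial time. For every Steiner tree $T$, with degrees $t_v$,*
$$w(\hat T)\le\sum_{v\in V(T)}w(v)(\ln t_v+13).$$

*Proof.* Each iteration adds a node to $X$, which bounds the running time. Restoring the terminal weights preserves the claimed inequality, so we keep them at zero. Let $W=w(T)$ and $K=\{v\in V(T):t_v\ge3\}$. Root $T$ at a leaf.

*Prices.* For a non-root node $v$, let $f(v)$ be the least weight of a downward path from $v$ to a leaf, including $v$. Then $f$ vanishes at the leaves. For an internal node $v$, let $\mu_v=f(v)-w(v)$. This is the minimum of $f$ over the $t_v-1$ children of $v$, and $\mu_v\ge\mathrm{dist}(v,a(v))$. Summing over internal nodes gives
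$$\sum_v(t_v-1)\mu_v\le\sum_v f(v)=\sum_v(w(v)+\mu_v).$$
Therefore
$$\sum_{v\in K}(t_v-2)\,\mathrm{dist}(v,a(v))\le W,\qquad\text{and so}\qquad\hat w(K)\le2W.\tag{4}$$

*A comparison solution.* For $\theta\ge2$, let $Y=\{v\in K:t_v>\theta\}$, and mark the nodes of $S\cup Y$. A depth-first tour of $T$ visits each non-root node $v$ exactly $t_v$ times.

For each marked $y$ other than the root, consider the part of the tour that ends at the first visit to $y$ and begins at the preceding visit to a marked node, say $y'$. Node $y'$ offers the link $\{a(y'),a(y)\}$, whose length is at most $\hat w(y)$ plus the weight of the interior of this part.

By induction on the time of first visit, these links connect every $a(y)$ to the root, so they connect $S$. The interiors of the parts consist of distinct visits to unmarked nodes. Using (4), we get
$$\Phi(S\cup Y)\le\hat w(Y)+\sum_{v\in V(T)\setminus Y}t_vw(v)\le4W+\sum_{v\in K\setminus Y}t_v\hat w(v).\tag{5}$$

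*The greedy steps.* Let $\kappa_\lambda(X)$ be the number of components on $S$ formed by the links of length at most $\lambda$ offered by $X$. Then $\Phi(X)=\int_0^\infty(\kappa_\lambda(X)-1)\,d\lambda$. The rank function of a graphic matroid is submodular, so
$$\Phi(X)-\Phi(X\cup Y)\le\sum_{v\in Y\setminus X}\big(\Phi(X)-\Phi(X\cup\{v\})\big).$$
Also, $\Phi(X\cup Y)\le\Phi(S\cup Y)$. Whenever all ratios at $X$ are at most $\theta$, it follows from (5) that
$$\Phi(X)\le\Psi(\theta):=4W+\sum_{v\in K}\hat w(v)\min(\theta,t_v).\tag{6}$$
In particular, the final set $X$ has $\Phi(X)\le\Psi(2)\le8W$.

Suppose that iteration $i$ lowers $\Phi$ by $\Delta_i$, at ratio $\theta_i>2$. Applying (6) just before the first iteration with $\theta_i\le\theta$, if there is one, gives $\sum_{i:\theta_i\le\theta}\Delta_i\le\Psi(\theta)$. Hence the final set satisfies
$$\begin{aligned}
\hat w(X)=\sum_i\frac{\Delta_i}{\theta_i}
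&=\int_2^\infty\sum_{i:\theta_i\le\theta}\Delta_i\,\frac{d\theta}{\theta^2}
\le\int_2^\infty\frac{\Psi(\theta)}{\theta^2}\,d\theta\\
&=2W+\sum_{v\in K}\hat w(v)\Big(1+\ln\frac{t_v}2\Big)
\le4.5\,W+\sum_{v\in K}w(v)\ln t_v.
\end{aligned}$$
The last step uses (4) and $\ln(t/2)\le(t-2)/2$. Adding $\Phi(X)\le8W$ completes the proof. □

From now on, write $m_e=\min(c_e,d_e)$ and $\ell_e=c_e-m_e\ge0$.

> **Algorithm 2: GreedyCascade**
>
> **Input:** $G$, the probabilities $p_e$, and $S_0,S_1$. **Output:** A consistent cascade.
>
> 1. Give each node the weight $w(v)=\sum_{e\ni v}d_e$.
> 2. Delete $S_0$, and keep the component that contains $S_1$.
> 3. Subdivide each remaining edge $e$ by a node of weight $\ell_e$.
> 4. Run Algorithm 1 with terminals $S_1$, and return the corresponding tree of $G$.

**Theorem 2.** *Let $p\in(1/2,1)$, and suppose that $p_e\le p$ for all $e$. Algorithm 2 returns a consistent cascade $\hat T$ with*
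$$\mathrm{Cost}(\hat T)\le\rho(p)(\ln k+28)\,\mathrm{OPT}.$$

*Proof.* The weight of the subdivided tree includes $d_e$ for each edge touching $\hat T$, and at least $d_e+\ell_e\ge c_e$ for each edge of $\hat T$. So this weight is at least $\mathrm{Cost}(\hat T)$.

Let $T^*$ be optimal, and let $T\subseteq T^*$ be a Steiner tree for $S_1$. Let $t_v$ be the degree of $v$ in $T$, with $t_v=1$ outside $T$. Let $M$ be the sum of $m_e$ over the edges touching $T$. Since $T^*$ has at least $k-1$ edges and $\rho(\cdot)$ is increasing,
$$\mathrm{OPT}\ge M+\ell(E(T)),\qquad\mathrm{OPT}\ge c(k-1),\qquad d_e\le\rho m_e\ \text{ for all }e.\tag{7}$$
The original nodes of $T$ have total weight at most $2\rho M$, and the subdividing nodes have degree two. Lemma 3 therefore gives
$$\mathrm{Cost}(\hat T)\le\sum_{e=uv\text{ touches }T}d_e\ln(t_ut_v)+26\rho M+14\,\ell(E(T)).\tag{8}$$

Let $K=\{v:t_v\ge3\}$. The tree $T$ has at most $k$ leaves, so every $t_v\le k$ and $\sum_{v\in K}t_v\le3(k-2)$. If $u\notin K$ or $v\notin K$, then $\ln(t_ut_v)\le\ln(2k)\le\ln k+1$. If both are in $K$, concavity gives
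$$\ln(t_ut_v)\le\ln(5k)-1+\frac{t_ut_v}{5k}\le\ln k+1+\frac{t_ut_v}{5k}.$$
Because $G$ is simple and $d_e\le d$, the extra terms contribute at most
$$\frac d{5k}\cdot\frac12\Big(\sum_{v\in K}t_v\Big)^2\le d(k-1)\le\rho\,\mathrm{OPT}.$$
Thus (8) is at most $\rho M(\ln k+27)+14\,\ell(E(T))+\rho\,\mathrm{OPT}$. The theorem follows from (7). □

## Unrestricted Probabilities

We now let the probabilities approach $1$. Fix $\eta=1/2$ in Fact 2. If $N\ge\max(q,\rho,2)$ and $\epsilon,s\le1/(4\rho)$, then the ratio (3) is at least $\frac19\rho\ln N$. Our network has $m_0\le|\mathcal F|q(N+1)$ and at most $B|\mathcal F|q$ relays, where $|\mathcal F|\le N^b$. So there is an absolute constant $\beta$, independent of $p$ and of the game, such that
$$n\le N^\beta\qquad\text{and}\qquad\text{the ratio (3) is at least }\tfrac19\rho\ln N.\tag{9}$$

**Theorem 3.** *For every constant $C$, there is a fixed $p<1$ such that CascadeMLE with $p_e=p$ for all $e$ is NP-hard to approximate within $C\ln n$.*

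*Proof.* Choose a rational $p>1/2$ with $\rho(p)>9\beta C$. Apply Facts 1 and 2 to the same formula, with the parameters above, and use (9). □

**Remark.** In these instances, the best cascade on a connected node set $U$ is the induced subgraph. Give every edge capacity $d-c/2$, and join each node $v$ to a new node $z$ with capacity $c\deg(v)/2$. The cost of that cascade then equals the capacity of the cut around $U$. So, unless P = NP, there is also no $O(\log n)$ approximation for the minimum undirected edge cut that separates a terminal set, of unbounded size, from one node while keeping the terminals connected.

For an upper bound, we use the following result.

**Fact 3** (Räcke 2008). *Given a capacitated graph on $n$ nodes, one can compute in polynomial time a distribution on polynomially many trees whose leaves are the nodes of the graph, with the following property. Give each tree edge the capacity of the graph cut between the two leaf sets that it separates. Then, for every node set $U$, the minimum tree cut separating $U$ from the other leaves has expected capacity at most $O(\log n)$ times that of the graph cut around $U$.*

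**Theorem 4.** *CascadeMLE with arbitrary probabilities has a polynomial-time $O(\log n\log k)$ approximation.*

*Proof.* Call an edge *strong* if $p_e>1/2$. Strong edges have $\ell_e=0$, and the other edges have $d_e=m_e$. For $U\subseteq V\setminus S_0$, let $\delta(U)$ be the set of edges with exactly one endpoint in $U$, and put
$$g(U)=\sum_{v\in U}\sum_{e\ni v}m_e+\sum_{e\in\delta(U)}(d_e-m_e).$$
Suppose that a cascade $T$ has node set $U$ and contains every strong edge inside $U$, as an optimal cascade does. Then
$$\mathrm{Cost}(T)=\sum_{e\text{ inside }U}m_e+\sum_{e\in\delta(U)}d_e+\ell(E(T)),$$
and consequently
$$\mathrm{Cost}(T)\le g(U)+\ell(E(T))\le2\,\mathrm{Cost}(T).\tag{10}$$

The function $g$ is a cut function. To see this, give each edge capacity $d_e-m_e$, join each $v$ to a new node $z$ with capacity $\sum_{e\ni v}m_e$, and merge $S_0$ into $z$. Apply Fact 3 to this graph, and process each tree as follows.

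The *cluster* of a tree edge is the set of leaves that it separates from $z$. Split every cluster into its components under strong edges, called *pieces*. No edge of positive capacity joins two pieces of one cluster, so their $g$-values sum to the capacity of the tree edge. Form an auxiliary graph with:

- a node of weight $g(P)$ for each piece $P$;
- a node of weight zero for each $v\in V\setminus S_0$, adjacent to the pieces containing $v$;
- a node of weight $\ell_e$ for each edge $e$ of $G-S_0$, adjacent to the pieces containing an endpoint of $e$.

Consider a Steiner tree for $S_1$ in this graph, and let $U$ be the union of its pieces. Then $S_1\subseteq U\subseteq V\setminus S_0$. Take the edges inside $U$ that are strong or whose nodes lie in the Steiner tree. Two pieces with a common neighbor in the Steiner tree either intersect or are joined by one of these edges, so we obtain a consistent cascade. Cut functions are subadditive, so by (10) its cost is at most the weight of the Steiner tree.

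Conversely, let $T^*$ be optimal, with node set $U^*$. For one of the trees, $U^*$ is separated from the other leaves by tree edges of total capacity $O(\log n)\,g(U^*)$. Their clusters cover $U^*$. Take the pieces of these clusters that meet $U^*$, together with the auxiliary nodes for $U^*$ and $E(T^*)$. They form a connected subgraph containing $S_1$, which has weight $O(\log n)\,\mathrm{OPT}$ by (10).

It now suffices to run Algorithm 1 on the component containing $S_1$ in each auxiliary graph, and keep the best cascade. By Lemma 3, this loses a further factor $O(\log k)$. □

We do not prove that the second logarithm is necessary. However, our reduction works for every unique game, and so it gives a conditional statement.

**Theorem 5.** *Suppose that CascadeMLE has a polynomial-time $O(\log^{2-\gamma}n)$ approximation for some fixed $\gamma\in(0,1)$. Then, given a unique game $\Gamma$ of size $q$ and an integer $D\ge3$ with $(\ln q)^{1-\gamma/2}\le D\le q$, one can distinguish $\mathrm{val}(\Gamma)\ge1-1/D$ from $\mathrm{val}(\Gamma)\le1/D$ in polynomial time.*

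*Proof.* Games of bounded size can be solved directly, so assume that $q$ is large. The statement $\mathrm{val}(\Gamma)\ge1-1/D$ is in NP. Express it as a 3SAT formula of length between $q$ and $q^{O(1)}$, and apply Fact 2 with $\eta=1/2$. Under the promise, $\Gamma$ and the resulting set system are both positive or both negative, with $\epsilon=s=1/D$.

Since $\rho(1-1/i)\sim i\ln i$, we can choose $p=1-1/i$ with $D/8\le\rho(p)\le D/4$. By (9), the network has $n\le q^{O(1)}$ nodes, and its gap is at least
$$\frac{D\ln q}{72}\ge\frac{(\ln q)^{2-\gamma/2}}{72}.$$
For large $q$, this exceeds the assumed approximation ratio. □

For unrestricted alphabets, the polynomial-time algorithms that we know of need $D\ge(\log q)^{1-o(1)}$ (Gupta and Talwar 2006; Charikar, Makarychev, and Makarychev 2006).

## Conclusions

A bound on the transmission probabilities is necessary for a logarithmic approximation of Cost, given the Unique Games Theorem and P ≠ NP. For each fixed bound $p\in(1/2,1)$, the optimal ratio is $(1+o(1))\rho(p)\ln k$. Although optimal cascades can have many cycles in this range, an algorithm that always returns a tree attains the best worst-case ratio.

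For unrestricted probabilities, the optimal ratio is not $O(\log n)$ and is at most $O(\log n\log k)$. Its exact order remains open. Another question is which properties of real contact networks allow the factor $\rho(p)$ to be avoided.
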